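# The Price of Relearning the Sampler in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the generalization of SGD depends on the number of times its sampling distribution is relearned. We study the algorithms of Zhou, Lei and Kabán, which alternate gradient steps with a Gibbs update of the sampler. For pairwise SGD-Q on smooth convex losses, with $k$ updates and $\eta T=O(\sqrt n)$, the worst-case generalization gap is $\tilde\Theta\big(n^{-1/2}+(\eta T/n)^{(k+1)/(2k+1)}\big)$, independently of the dimension. Under the usual tuning, successive updates move the rate from $n^{-1/2}$ to $n^{-1/3}, n^{-3/10}, n^{-2/7},\dots$, with limit $n^{-1/4}$. Existing PAC-Bayes and stability bounds can be vacuous after one update. For SGDA-Q the limit $n^{-1/4}$ fails: with small steps, $k$ updates can produce a gap of order $n^{-1/(k+2)}$.

## 1 INTRODUCTION

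A common defense against bad training data is to fit a model, lower the weight of the examples it fits poorly, and continue training. Zhou et al. [2025a] derive such a procedure from a PAC-Bayes bound. Their algorithms, SGDA-Q and pairwise SGD-Q, have an outer loop that *refreshes* the sampler to $q\propto\exp(-\text{loss}/\nu)$.

Their $\tilde O(1/\sqrt n)$ guarantee assumes that the law of the whole index sequence has KL divergence $\tilde O(1)$ from uniform. At a fixed temperature $\nu$, however, one refresh makes this divergence linear in the number of steps whenever the losses have nonvanishing variance over the sample. Even a bound of order $\sqrt{\mathrm{KL}/n}$ would then be vacuous.

In this paper we ask what each turn of the outer loop costs. A refresh favors the examples that the model already fits, so it can amplify accidents of the sample. We determine the worst-case effect of this amplification.

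We make three contributions:

- We prove a dimension-free, high-probability bound for pairwise SGD-Q after any fixed number of refreshes, with no assumption on the KL divergence.
- We match it up to logarithms, for every such number, using a linear loss.
- We show that SGDA-Q can be polynomially worse from the second refresh onward.

## 2 RELATED WORK

With uniform sampling, SGD on smooth convex losses has stability $O(\eta T/n)$ [Hardt et al., 2016], and the same holds for pairwise losses [Lei et al., 2020]. Stability gives high-probability bounds [Bousquet et al., 2020], now without extra logarithms [Nguyen-Cung and Nguyen, 2026]. But the usual stability recursion loses a factor $\eta T$ at each refresh. When $\eta T\asymp\sqrt n$, it gives nothing after the first.

PAC-Bayes bounds over index sequences are due to London [2017] and were sharpened and extended by Zhou et al. [2023, 2025a,b]. These are the closest results to ours. They cover every sampler and charge its full KL divergence.

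The Gibbs update is a form of self-paced learning [Kumar et al., 2010] for the negatively tilted risk [Li et al., 2023]. Aminian et al. [2025] bound the generalization of that risk through class size or mutual information. Our assumptions bound neither quantity.

Our proofs borrow several ideas. Perceptron updates were used to build covers by Zhang [2002], and counting short descriptions goes back to Littlestone and Warmuth [1986]. We combine chaining [Dudley, 1967] with dyadic held-out blocks, as in Bousquet et al. [2020]. Amir et al. [2022] compare gradient descent with a sample-independent trajectory. Our SGDA-Q example uses a maximum over a code, following Feldman [2016].

## 3 PRELIMINARIES

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$, and let $\mathcal E$ be the set of ordered pairs of distinct indices. For $e=(i,j)$, write $\ell(w;e)=\ell(w;z_i,z_j)$. The risk and empirical risk are
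$$R(w)=\mathbb E_{z,z'\sim\mathcal D}\,\ell(w;z,z'),\qquad R_S(w)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\ell(w;e).$$
Pointwise learning is the case in which $\ell$ ignores $z'$.

**Pairwise SGD-Q with $k$ refreshes** starts at a fixed $w_0$ in a closed convex set $\mathcal W\subseteq\mathbb R^d$. It runs epochs $r=0,\dots,k$ of $m$ steps each, so $T=(k+1)m$. In epoch $r$ it draws $e_t\sim q_r$ and sets
$$w_{t+1}=\Pi_{\mathcal W}\big(w_t-\eta\nabla\ell(w_t;e_t)\big).$$
Here $q_0$ is uniform, and $q_r(e)\propto\exp(-\ell(w_{rm};e)/\nu)$ for $r\ge1$. This is Algorithm 1 of Zhou et al. [2025a] with a projection added, since a convex loss bounded on all of $\mathbb R^d$ is constant. The generalization gap is $G=R(w_T)-R_S(w_T)$.

**SGDA-Q** samples single examples and takes projected descent-ascent steps on $\ell((w,v);z)$. Its weights and both risks are computed from $\mathcal L(w;z)=\max_{v\in\mathcal V}\ell((w,v);z)$.

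Throughout, $k\ge1$ and $\nu>0$ are fixed, and
$$\tau=\eta m,\qquad \beta=\tau/n,\qquad \rho=\beta^{(k+1)/(2k+1)}.$$

## 4 MAIN RESULTS

| Algorithm | Bound type | $k=1$ | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|---|---|
| Pairwise SGD-Q | Upper and lower | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-2/7}$ | $n^{-(k+1)/(4k+2)}$ |
| SGDA-Q, $m\ge n^2$ | Lower | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/(k+2)}$ |

Table 1: Worst-case gaps for $\tau=\sqrt n$, up to logarithms. Uniform sampling gives $n^{-1/2}$.

**Assumption 4.1.** *On $\mathcal W$, each $\ell(\cdot;z,z')$ is convex, $\alpha$-smooth and $[0,1]$-valued, with gradient norm at most $1$. Also $m\ge n$ and $1\le\tau\le\sqrt n$.*

**Theorem 4.2** (Upper bound for pairwise SGD-Q)**.** *Under Assumption 4.1, there is $C=C(k,\nu,\alpha)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the run,*
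$$|G|\le C\log^C(T/\delta)\,\big(n^{-1/2}+\rho\big).$$

The proof is in Appendix A. The term $n^{-1/2}$ is needed even for losses that ignore $w$. The next result, proved in Appendix B, shows that the second term is needed too.

**Theorem 4.3** (Matching lower bound)**.** *Let $m\ge n$, $1\le\tau\le\sqrt n$ and $\rho\ge n^{-1/2}$. There is a problem satisfying Assumption 4.1, with a pointwise affine loss, for which*
$$G\ge c(k,\nu)\,\rho/\log^k n$$
*with probability tending to one as $n\to\infty$.*

The choice $m=n$, $\eta=n^{-1/2}$ gives the first row of Table 1. The two theorems also give a stopping rule. Up to logarithms, the worst-case gap stays at $n^{-1/2}$ exactly when $\eta T\le n^{1/(2k+2)}$.

**SGDA-Q:** The upper bound uses the fact that the weights come from the loss being descended. In SGDA-Q they come from $\mathcal L$, which the ascent variable need not attain. Appendix C shows that this difference matters.

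**Theorem 4.4** (Lower bound for SGDA-Q)**.** *Let $\tau=\sqrt n$, $m\ge n^2$, and let $n$ be sufficiently large. There is a bounded, Lipschitz, smooth, convex-concave problem, with constants depending only on $k$ and $\nu$, for which SGDA-Q has*
$$G\ge c(k,\nu)\,n^{-1/(k+2)}$$
*with probability at least $1/2$.*

This range includes the tuning $T\asymp n^2$, $\eta\asymp T^{-3/4}$ of Zhou et al. [2025a].

### 4.1 WHERE THE EXPONENT COMES FROM

Informally, suppose the data are spread over $d$ coordinates. The first epoch moves each coordinate by about $\tau/\sqrt{nd}$, following the imbalance of the sample. Each refresh multiplies this displacement by about $\tau/d$. The coordinates reach unit size when $d\approx n\rho^2$, and the gap is then $\sqrt{d/n}\approx\rho$.

For the upper bound, we follow the algorithm with a shadow run that holds out some examples. About $K$ perceptron corrections limit the growth of their distance to a factor $\tau/K$ per refresh. The corrections control only the linear part of each loss difference. Convexity makes the remainders nonnegative, and near-stationarity at the end of an epoch makes their average small.

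## 5 CONCLUSIONS

For smooth convex minimization, the number of refreshes determines the worst-case generalization exponent. Several questions remain open. Our constants and logarithmic powers depend on $k$, and we have no matching upper bound for SGDA-Q. Both lower bounds use a domain that grows with $n$, and in Theorem 4.4 the set $\mathcal V$ is so large that ascent is negligible. Bounded diameters may allow better rates.

# A APPENDIX: THE UPPER BOUND

Here $a\lesssim b$ means $a\le C\log^C(T/\delta)\,b$ with $C=C(k,\nu,\alpha)$. "W.h.p." means with failure probability at most $(\delta/T)^c$, for a constant $c$ as large as needed. We may assume $n\ge8$. Assumption 4.1 gives
$$\eta\le\beta,\qquad \eta^2m\le1,\qquad \beta\tau\le1,\qquad \beta^{2/3}\le\rho\le\beta^{1/2}.$$

For a function $f$ of two examples, let $Pf$ be its population mean. Let $U_Jf$ be its average over ordered pairs of distinct indices in $J\subseteq[n]$.

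**Lemma A.1** (Concentration)**.**

*(a) [Freedman, 1975] A real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, has maximum $\lesssim\sqrt v+b$ w.h.p.*

*(b) [Hoeffding, 1963] For fixed $f$ and $|J|=B\ge2$, with probability at least $1-2e^{-x}$,*
$$|(P-U_J)f|\le C\big(\sqrt{xPf^2/B}+x\|f\|_\infty/B\big).$$

*(c) Let $(v_e)_{e\in\mathcal E}$ be fixed vectors with sum zero and $\|v_e\|\lesssim n^{-2}$. For a uniformly random $B$-subset $J$, both $\sum_{e\cap J=\emptyset}v_e$ and $\sum_{e\subseteq J}v_e$ have norm $\lesssim\sqrt B/n$ w.h.p.*

To see (c), note that both sums have mean zero and change by $\lesssim1/n$ when one element of $J$ is swapped. Reveal $J$ one element at a time and apply Azuma's inequality in Hilbert space [Pinelis, 1994].

**Reduction to a finite pool.** Draw $N=\lceil(T/\delta)^{c+2}\rceil$ points from $\mathcal D$, then draw $S$ from this pool with replacement. W.h.p. no position is repeated. Given this event, $S\sim\mathcal D^n$ and the remaining pool points are independent of $w_T$. By (b), the pool risk and true risk of $w_T$ differ by $\lesssim n/N+N^{-1/2}$ w.h.p. We may therefore assume that $\mathcal D$ is uniform on $N$ points, with $\log N\lesssim1$.

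## A.1 THE SHADOW RUN

Give each step an independent *seed*: an infinite list of i.i.d. uniform proposals $(e,u)\in\mathcal E\times[0,1]$. The algorithm takes the first proposal with $u\le\omega_e$. Here $\omega_e=1$ in epoch $0$, and $\omega_e=\exp(-\ell(w_{rm};e)/\nu)$ in epoch $r\ge1$. This realizes $q_r$.

**Definition A.2** (Shadow)**.** *Let $1\le K\le\tau\le B\le n/2$, and let $J$ be an independent, uniformly random $B$-subset of $[n]$. Put*
$$\varepsilon_r=(\tau/K)^r\beta\sqrt B,\qquad h_r=\varepsilon_r/\sqrt K.$$
*The shadow $y$ starts at $w_0$ and computes weights $\omega'$ in the same way from its own iterates. At step $t$ it takes the first proposal with $e\cap J=\emptyset$ and $u\le\omega'_e$, and makes a projected gradient step.*

*Then, while some pool pair $\zeta$ has $|\langle g,w_{t+1}-y\rangle|>h_r$ for $g=\nabla\ell(y;\zeta)$, it takes the first such pair and makes the correction*
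$$y\leftarrow\Pi_{\mathcal W}\big(y+h_r\operatorname{sign}\langle g,w_{t+1}-y\rangle\,g\big).$$

Each correction lowers $\|w_{t+1}-y\|^2$ by at least $h_r^2$, so the loop ends. The *transcript* lists the step, pool pair and sign of each correction. The shadow can be rebuilt from its transcript, the seeds, $J$, and the examples outside $J$.

**Lemma A.3** (Near-stationarity)**.** *Let $F=\sum_eq_r(e)\ell(\cdot;e)$, and let $x$ be the last iterate of epoch $r$. W.h.p., for all $y\in\mathcal W$,*
$$F(x)-F(y)\lesssim\|x-y\|/\sqrt\tau+\eta.$$

**Lemma A.4** (Tracking)**.** *W.h.p. the shadow makes $\lesssim K$ corrections, and its output $y$ satisfies*
$$\|w_T-y\|\lesssim\varepsilon_k,\qquad U_{[n]}|\ell(w_T;\cdot)-\ell(y;\cdot)|\lesssim h_k.$$

## A.2 PROOFS OF THE LEMMAS

*Proof of Lemma A.3.* Condition on $S$ and the start of the epoch. Extend $F$ by $+\infty$ outside $\mathcal W$. Let $\Phi_s$ be its gradient flow, and let $\sigma(x)\le1$ be the least norm of a subgradient at $x\in\mathcal W$.

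We use the following standard facts [Brezis, 1973, Chapter III]. The flow is nonexpansive. Along it, the speed $\sigma$ is nonincreasing and $F$ falls at rate $\sigma^2$. Moreover,
$$\sigma(\Phi_sx)\le\sigma(y)+\|x-y\|/s,\tag{1}$$
$$\|\Phi_sx-y\|^2\le\|x-y\|^2+2s\big(F(y)-F(\Phi_sx)\big).\tag{2}$$

Let $x^+$ be an SGD step from $x$ with stochastic gradient $g$. Apply (2) to $\Phi_\eta y$ and $x^+$, and use convexity and the Lipschitz bound. This gives
$$\|x^+-\Phi_\eta y\|^2\le\|x-y\|^2+5\eta^2+2\eta\langle\nabla F(x)-g,x-y\rangle.$$
Start SGD and the flow at the same point, and stop when their distance exceeds $A$. Within $H$ steps, Lemma A.1(a) bounds the squared distance by $\lesssim\eta^2H+\eta A\sqrt H$. Taking $A$ to be a large polylogarithmic multiple of $\eta\sqrt H$ shows that their distance is $\lesssim\eta\sqrt H$ w.h.p.

Write $x_0,\dots,x_m$ for the iterates of the epoch. Set $H_0=m$ and $H_{i+1}=\lfloor H_i/2\rfloor$, until zero is reached. Define
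$$a_i=x_{m-H_i},\qquad c_i=\Phi_{\eta(H_i-H_{i+1})}a_i,\qquad f_i=\Phi_{\eta H_i}a_i.$$
The last $f_i$ equals $x_m$, and w.h.p.
$$\|f_{i+1}-f_i\|\le\|a_{i+1}-c_i\|\lesssim\eta\sqrt{H_i}.$$

Since $0\le F\le1$, we have $\sigma(c_0)\le\sqrt{2/\tau}$. When $H_{i+1}\ge1$, (1) gives $\sigma(c_{i+1})-\sigma(c_i)\lesssim H_i^{-1/2}$. Also $\sigma(f_i)\le\sigma(c_i)$ and $\sigma(x_m)\le1$. Hence, whenever $H_i\ge1$,
$$\sigma(f_i),\ \sigma(f_{i+1})\lesssim\tau^{-1/2}+H_i^{-1/2}.$$

Let $j$ be the first index with $H_j\le\tau$, so that $H_j\ge\tau/3$. By convexity,
$$F(x_m)-F(y)\le\sum_{i\ge j}\sigma(f_{i+1})\|f_{i+1}-f_i\|+\sigma(f_j)\|f_j-y\|.$$
Each of the $O(\log T)$ summands is $\lesssim\eta$. Finally, $\sigma(f_j)\lesssim\tau^{-1/2}$ and $\|f_j-x_m\|\lesssim\eta\sqrt\tau$. □

*Proof of Lemma A.4.* We prove the claims at the end of epoch $r$, with $\varepsilon_r$ and $h_r$, by induction. Note that $\eta\le h_0\le\dots\le h_k$.

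Let $\kappa$ be the average of $|\omega_e-\omega'_e|$ over $\mathcal E$. It is zero for $r=0$, and $\lesssim h_{r-1}$ otherwise. Let $q'$ be the law of the shadow's pair, and let $q^J$ be $q_r$ conditioned on avoiding $J$.

The weights lie in $[e^{-1/\nu},1]$, and a constant fraction of pairs avoid $J$. Thus $\|q^J-q'\|_1\lesssim\kappa$, and the two runs select different pairs with probability $p\lesssim\kappa+B/n$. Since $\tau h_rh_{r-1}=\varepsilon_r^2$,
$$\tau h_r\kappa\lesssim\varepsilon_r^2,\qquad \eta^2mp\lesssim\tau\eta\kappa+\eta\beta B\lesssim\varepsilon_r^2.\tag{3}$$

At step $t$, let the two runs select $e$ and $e'$. Put $\Delta=w_t-y_t$ and $\gamma=\nabla\ell(w_t;e)-\nabla\ell(y_t;e')$. Let $X_t$ be $\|\Delta\|^2$ plus $h_r^2$ times the number of corrections so far in this epoch. If $e=e'$, then $\langle\Delta,\gamma\rangle\ge0$ and $\|\gamma\|\le\alpha\|\Delta\|$. Therefore
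$$X_{t+1}\le(1+\alpha^2\eta^2)X_t+\xi_t,\qquad \xi_t=\mathbb I[e\ne e']\big(4\eta^2-2\eta\langle\Delta,\gamma\rangle\big).$$

Define
$$M_a=\langle\Delta,\nabla\ell(w_t;a)-\nabla\ell(y_t;a)\rangle\ge0,\qquad b_t=\sum_{a\in\mathcal E}(q_r-q^J)(a)\nabla\ell(w_t;a).$$
Conditionally on $S$, $J$ and the past,
$$\mathbb E\langle\Delta,\gamma\rangle=\langle\Delta,b_t\rangle+\sum_aq^J(a)M_a+\sum_a(q^J-q')(a)\langle\Delta,\nabla\ell(y_t;a)\rangle.$$
Since $\Pr(e=e'=a)\le q^J(a)$, the event $e=e'$ contributes at most the middle term. The corrections keep each inner product in the last sum within $h_r$. Hence
$$\mathbb E\xi_t\le4\eta^2p+2\eta\big(\|b_t\|\|\Delta\|+h_r\|q^J-q'\|_1\big).$$

The true run is independent of $J$. Lemma A.1(c), applied to $v_a=q_r(a)(\nabla\ell(w_t;a)-\nabla F(w_t))$, therefore gives $\|b_t\|\lesssim\sqrt B/n$ for all $t$, w.h.p.

Fix $A\ge\varepsilon_r$ and stop when $X_t>A^2$. Until then, $|\xi_t|\le8\eta A$, and its conditional variance is at most $64p\eta^2A^2$. By Lemma A.1(a) and (3), w.h.p. every partial sum of the $\xi_t$ is
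$$\lesssim\varepsilon_r^2+A\beta\sqrt B+\eta A(\sqrt{mp}+1)\lesssim A\varepsilon_r.$$
The initial value of $X$ is $\lesssim\varepsilon_r^2$, and $\eta^2m\le1$. Grönwall's inequality gives $X_t\lesssim A\varepsilon_r$ up to and including the stopping time. If $A$ is a large polylogarithmic multiple of $\varepsilon_r$, stopping never occurs. Thus $X_t\lesssim\varepsilon_r^2=Kh_r^2$, which bounds both the distance and the number of corrections.

At the end of the epoch, let $D=\ell(w;\cdot)-\ell(y;\cdot)$. Convexity and the corrections give $D\ge-h_r$, so $|D|\le D+2h_r$. Lemma A.3 and $K\le\tau$ now yield
$$U_{[n]}|D|\le e^{1/\nu}\big(F(w)-F(y)+2h_r\big)\lesssim\varepsilon_r/\sqrt\tau+\eta+h_r\lesssim h_r.\qquad\square$$

## A.3 PROOF OF THEOREM 4.2

**The chain.** We use $O(\log n)$ shadows with parameters $(K_j,B_j)$, in two phases.

1. Start with $K_0=\max\{1,n\rho^2\}\le\tau$ and $B_0=\lfloor n/2\rfloor$. Keep $B$ fixed and replace $K$ by $\min\{2K,\tau\}$, until $K=\tau$ at level $j_1$.
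2. Keep $K=\tau$ and replace $B$ by $\lceil B/2\rceil$, until $B\le2\tau$ at level $j_2$.

Choose nested blocks $J_0\supseteq J_1\supseteq\cdots$, each uniform within its predecessor. From now on subscripts denote levels: $y_j$ is the output of shadow $j$, and
$$\varepsilon_j=(\tau/K_j)^k\beta\sqrt{B_j},\qquad h_j=\varepsilon_j/\sqrt{K_j}.$$

For $j>j_1$, append one more correction loop, in which the fixed vector $v=\nabla R(y_{j_1})$ is also allowed as a direction $g$. This adds $\lesssim\varepsilon_j^2/h_j^2=K_j$ corrections and does not increase the distance to $w_T$.

Let $D_j=\ell(w_T;\cdot)-\ell(y_j;\cdot)$. As before, $D_j\ge-h_j$ on the whole pool, so $P|D_j|\le PD_j+2h_j$. Define
$$Y=(P-U_{J_0})\ell(y_0;\cdot)+\sum_{j<j_2}(P-U_{J_{j+1}})(D_j-D_{j+1})+(P-U_{J_{j_2}})D_{j_2}.$$
If $f$ is determined by $S$, the seeds and $J_0,\dots,J_j$, then $U_{J_{j_2}}f$ has conditional mean $U_{J_j}f$. Telescoping therefore gives
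$$G=\mathbb E[Y\mid S,\text{seeds}].\tag{4}$$

**One link.** The function $\psi_j=D_j-D_{j+1}$ equals $\ell(y_{j+1};\cdot)-\ell(y_j;\cdot)$. Condition on the blocks, the seeds and the examples outside $J_{j+1}$. Then $\psi_j$ is determined by transcripts $j$ and $j+1$, together with transcript $j_1$ in phase 2.

W.h.p. these have total length $\lesssim K_{j+1}$. The number of transcripts of this length has logarithm $\lesssim K_{j+1}$. A union bound in Lemma A.1(b) gives, w.h.p.,
$$|(P-U_{J_{j+1}})\psi_j|\lesssim\sqrt{P\psi_j^2\,K_j/B_j}+\|\psi_j\|_\infty K_j/B_j.\tag{5}$$
The same argument gives $|(P-U_{J_0})\ell(y_j;\cdot)|\lesssim\sqrt{K_j/n}$ for $j\le j_1$. In particular, the first term of $Y$ has absolute value $\lesssim n^{-1/2}+\rho$.

**Phase 1.** For $j\le j_1$, write
$$PD_j=G+(U_{[n]}-U_{J_0})\ell(w_T;\cdot)+U_{J_0}D_j+(U_{J_0}-P)\ell(y_j;\cdot).$$
The second term is $\lesssim n^{-1/2}$ by Lemma A.1(c). The third is $\lesssim h_j$ by Lemma A.4, since $J_0$ contains a constant fraction of the pairs. The fourth is $\lesssim\sqrt{K_j/n}\le\sqrt\beta\lesssim h_j$. Thus
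$$P|D_j|\lesssim|G|+h_j.\tag{6}$$

Since $k\ge1$ and $K_j/n\ge\rho^2$,
$$h_jK_j/n\le\beta^{k+1}(K_j/n)^{1/2-k}\le\beta^{k+1}\rho^{1-2k}=\rho^2.$$
We also have $|\psi_j|\le1$, $P\psi_j^2\le P|D_j|+P|D_{j+1}|$ and $K_j/n\le\beta$. By (5), each link in this phase is $\lesssim\rho+\sqrt{\beta|G|}$.

**Phase 2.** For $j\ge j_1$ we have $h_j\le\sqrt\beta$. Averaging over the pool gives $|\langle v,w_T-y_{j_1}\rangle|\le h_{j_1}$, and the extra loop gives $|\langle v,w_T-y_j\rangle|\le h_j$. By convexity,
$$R(y_j)\ge R(y_{j_1})+\langle v,y_j-y_{j_1}\rangle\ge R(y_{j_1})-2\sqrt\beta.$$
Together with (6) at level $j_1$, this shows that $P|D_j|\lesssim|G|+\sqrt\beta$.

Smoothness gives $(|D_j|-h_j)_+\lesssim\varepsilon_j^2$ on the whole pool. Hence
$$\|D_j\|_\infty\lesssim h_j+\varepsilon_j^2,\qquad PD_j^2\lesssim h_j^2+\varepsilon_j^2\big(|G|+\sqrt\beta\big).$$
In this phase $h_j^2K_j/B_j=\beta^2$, $\varepsilon_j^2K_j/B_j=\beta^2\tau\le\beta$ and $K_j\le B_j$. By (5), each link is
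$$\lesssim\beta+\beta^{3/4}+\sqrt{\beta|G|}\lesssim\rho+\sqrt{\beta|G|}.$$
At the last level $B\le2\tau$, so $\|D_{j_2}\|_\infty\lesssim\beta$.

**Conclusion.** W.h.p., $|Y|\lesssim n^{-1/2}+\rho+\sqrt{\beta|G|}$, and always $|Y|=O(\log n)$. By Markov's inequality, w.h.p. over $S$ and the seeds, the conditional failure probability over the blocks is at most $1/n$. Then (4) gives
$$|G|\lesssim n^{-1/2}+\rho+\sqrt{\beta|G|}.$$
Solving for $|G|$ and using $\beta\le\rho$ proves the theorem. □

# B APPENDIX: THE MATCHING LOWER BOUND

*Proof of Theorem 4.3.* In this appendix and the next, constants depend only on $k$ and $\nu$, and no logarithms are hidden.

Let $\Lambda=\log n$ and $d=\lceil n\rho^2\Lambda\rceil$. For large $n$ we have $\Lambda\le d\le\tau$. Take $\mathcal W=[-1,1]^d$, $w_0=0$, $z=(j,s)$ uniform on $[d]\times\{\pm1\}$, and
$$\ell(w;z)=(1-s\,w(j))/2.$$
Let $\pi_j$ be the fraction of examples with coordinate $j$. Let $\theta_j$ be the sum of their signs, divided by $n$. Then $G=\langle\theta,w_T\rangle/2$.

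With probability $1-o(1)$,
$$\max_j|d\pi_j-1|=O(\sqrt{d\Lambda/n}),\qquad \|\theta\|_\infty=O\big(\sqrt{\Lambda/(nd)}\big),\qquad \tfrac1{2}\le n\|\theta\|^2\le2.$$
The first two bounds follow from Bernstein's inequality. The third follows because $n\|\theta\|^2$ has mean $1$ and variance at most $2/d$. Fix such a sample.

Consider the recursion without projection. An epoch that starts at $w$ has i.i.d. steps. Its mean displacement in coordinate $j$ is
$$\frac{\tau}{2Z}\Big(\theta_j\cosh\frac{w(j)}{2\nu}+\pi_j\sinh\frac{w(j)}{2\nu}\Big),\qquad Z=\frac1n\sum_ie^{s_iw(j_i)/(2\nu)}.\tag{7}$$
This also covers epoch $0$, since $w_0=0$. Put
$$\kappa=\frac{\tau}{4\nu d},\qquad b_r=(1+\kappa)^r\tau\sqrt{\frac{\Lambda}{nd}}.$$
Then $b_k=O\big((n\rho^2/d)^{k+1/2}\sqrt\Lambda\big)=O(1/\Lambda)$.

If $\|w\|_\infty\le1$, each coordinate is selected with probability $O(1/d)$. Since $\eta\sqrt m\le\tau/\sqrt n$, the maximal Bernstein inequality bounds all centered partial sums in the epoch by $O(b_0)$ in sup norm, with probability $1-o(1)$. By induction using (7), the iterates in epoch $r$ have sup norm $O(b_r)$. In particular, the projection is never active.

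Let $\xi_r$ be the centered displacement in epoch $r$. The two terms of (7) equal $\tau\theta_j/2$ and $\kappa w(j)$, each up to a factor $1+O(1/\Lambda)$. Unrolling the recursion gives
$$w_T=\sum_{r=0}^k(1+\kappa)^{k-r}\big(\tau\theta/2+\xi_r\big)+E,\qquad \|E\|_\infty=O(b_k/\Lambda).$$

Take the inner product with $\theta$. The terms $\tau\theta/2$ contribute at least $(1+\kappa)^k\beta/4$. Each $\langle\theta,\xi_r\rangle$ has conditional variance $O(\eta^2m\|\theta\|^2/d)=O(\beta^2/d)$, so it is $o(\beta)$ in probability. Since $\|\theta\|_1\le\sqrt{2d/n}$, the error $E$ contributes $O((1+\kappa)^k\beta/\sqrt\Lambda)$. Hence, with probability $1-o(1)$,
$$G\ge\frac{\kappa^k\beta}{10}\ge\frac{c\,\beta^{k+1}}{\rho^{2k}\Lambda^k}=\frac{c\,\rho}{\Lambda^k}.\qquad\square$$

# C APPENDIX: THE LOWER BOUND FOR SGDA-Q

*Proof of Theorem 4.4.* **Construction.** Let $d=\lceil n^{k/(k+2)}\rceil$ and $\Gamma=\sqrt{n/d}$, so that $\Gamma^k\asymp d$. Choose $M\ge e^{cd}$ unit vectors $u_a\in\mathbb R^d$ with pairwise inner products at most $1/2$.

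Let $z\sim N(0,I/d)$, conditioned on $\|z\|\le2$. The conditioning changes the law of $S$ by $o(1)$ in total variation, so we ignore it when computing probabilities. Let $\mathcal W$ be the ball of radius $C_0$, a large constant.

Put $f_{ab}(w;z)=3C_0+\langle w,u_a+u_b\rangle/2$, except that $f_{aa}=0$ when $\langle z,u_a\rangle>0$. Let $\mathcal V=\{v\ge0:\epsilon\sum v_{ab}\le1\}$, start at $(w,v)=(0,0)$, and define
$$\ell((w,v);z)=2C_0-\Big(1-\epsilon\sum v_{ab}\Big)\langle w,z\rangle+\epsilon\sum v_{ab}f_{ab}(w;z).$$
This loss is nonnegative and affine in each variable. For $\epsilon\le1/M$, it is $O(1)$-bounded, $O(1)$-Lipschitz and $O(1)$-smooth.

Let $a(w)$ maximize $\langle w,u_a\rangle$, and let $\mu(w)$ be its lead over the second largest value. Maximizing over the vertices of $\mathcal V$ gives
$$\mathcal L(w;z)=5C_0+\langle w,u_{a(w)}\rangle-\tfrac12\mu(w)\,\mathbb I[\langle z,u_{a(w)}\rangle>0].\tag{8}$$

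As $\epsilon\to0$ with $n$ and $m$ fixed, $\epsilon v_t\to0$ uniformly. Since $\mathcal L$ is Lipschitz in $w$, the iterates and the law of the indices converge to those of $w\leftarrow\Pi_{\mathcal W}(w+\eta z_i)$ with weights from (8). It suffices to prove the bound for this limit with probability $3/4-o(1)$.

**The initial lead.** Let $\xi=\tau\bar z\sim N(0,I/d)$, where $\bar z$ is the sample mean. Put $a=a(\xi)$ and $\gamma_b=\langle\xi,u_a-u_b\rangle$. Sudakov's inequality and Gaussian concentration give $\langle\xi,u_a\rangle\ge c_1$ and $\|\xi\|\le2$ with probability $1-o(1)$.

If $\gamma_b\le\gamma$, shifting $\xi$ by $2\gamma u_b$ makes $b$ a maximizer. For $\|\xi\|\le2$ and $\gamma\le4$, this shift lowers the density by a factor at most $e^{Cd\gamma}$. Summing over $b$ gives
$$\mathbb E\big[\#\{b:\gamma_b\le\gamma\};\ \|\xi\|\le2\big]\le e^{Cd\gamma}.\tag{9}$$
The bound extends to $\gamma>4$, since then all $b$ are already counted. The count always includes $a$, so $\Pr(\mu(\xi)\le\gamma)\le e^{Cd\gamma}-1+o(1)$.

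Conversely, suppose $\mu(\xi)>2t$ and $\langle\xi,u_a\rangle\ge c_1\ge t$. Shifting by $-tu_a$ keeps the maximizer and raises the density by a factor at least $e^{c_1dt/2}$. This event therefore has probability at most $e^{-c_1dt/2}$.

It follows that $c_2/d\le\mu(\xi)\le C_2/d$ with probability at least $3/4$. On this event, sum (9) over intervals of length $c_2/d$ and use $n/d\to\infty$. For every fixed $c>0$, we obtain
$$\sum_{b\ne a}e^{-cn\gamma_b}=o(1)\quad\text{in probability.}\tag{10}$$

**The favored examples.** Let $I=\{i:\langle z_i,u_a\rangle>0\}$ and $g=n^{-1}\sum_{i\in I}z_i$. Given $\bar z$, we may write $z_i=\bar z+z_i'-\bar z'$ for an independent Gaussian sample $(z_i')$.

The numbers $\sqrt d\langle z_i,u_a\rangle$ are then i.i.d. standard normals plus a common shift. With probability $1-o(1)$, the shift is positive and of order $\sqrt{d/n}$. Empirical distribution functions have uniform error $O_P(n^{-1/2})$, so with probability $1-o(1)$,
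$$|I|/n-1/2\ge c\sqrt{d/n}.\tag{11}$$

The component of $g$ along $u_a$ is $(1+o_P(1))/\sqrt{2\pi d}$. The orthogonal parts of the $z_i'$ are independent of $I$, so the rest of $g$ has norm $O_P(n^{-1/2})$. Therefore $\tau\|g\|=O(\Gamma)$, and $\langle\tau g,u_a-u_b\rangle\asymp\Gamma$ uniformly over $b\ne a$.

**Amplification.** Suppose an epoch starts with maximizer $a$ and lead $\mu=o(1)$. By (8), its weights are proportional to $1+t\,\mathbb I[i\in I]$, where $t=e^{\mu/(2\nu)}-1\asymp\mu$. In epoch $0$, take $t=0$. The mean displacement is
$$\frac{\xi+t\tau g}{1+t|I|/n}.$$

With probability $1-o(1)$, the sample second-moment matrix has norm $O(1/d)$. The centered displacement along $u_a-u_b$ then has variance $O(\eta^2m/d)=O(1/(nd))$ and increments $O(n^{-3/2})$. Since $\gamma_b\ge c_2/d$, Bernstein's inequality shows that its absolute value exceeds $\gamma_b/4$ with probability at most $2e^{-cn\gamma_b}$. By (10), with probability $1-o(1)$ this happens for no $b$.

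The epoch thus increases every difference $\langle w,u_a-u_b\rangle$ by $\Theta(\gamma_b+\Gamma\mu)$. By induction, $a$ remains the maximizer, and the lead after epoch $r$ is $\Theta(\Gamma^r/d)$. This is $o(1)$ for $r<k$, and $\Theta(1)$ for $r=k$.

Each mean displacement has norm $O(1)$. By Doob's inequality, the centered partial sums have norm $O_P(\eta\sqrt m)=o_P(1)$. So the projection of $w$ is inactive for large $C_0$. Finally, (8) and (11) give
$$G=\tfrac12\mu(w_T)\big(|I|/n-\tfrac12\big)\ge c\sqrt{d/n}\ge c\,n^{-1/(k+2)}.\qquad\square$$
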